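# The Width Cost of Universal Scaling Laws in Isotropic Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the edge of chaos, the cosine distance between two signals in an infinitely wide network decays with the depth $l$ as $l^{-\delta}$, where $\delta=1$ for tanh with biases and $\delta=2$ for ReLU. We ask how wide a finite network must be to follow such a law when the design of its layers is free. We assume that the signal is normalized, and that the layers are independent, identically distributed, isotropic, and almost surely differentiable at each point. For $1\le\delta<2$, we prove that following a given law for all input pairs, to a small relative accuracy $\varepsilon$ and up to a large depth $L$, requires a width of order at least $L/\varepsilon^2$. For each such $\delta$ we construct a law and networks attaining this order. For each $\delta\ge2$ we construct a law that is followed at all depths with width $O(1/\varepsilon^2)$. Furthermore, at any fixed width $n\ge3$ and with Lipschitz layers, the typical distance of even a single pair cannot decay with an exponent $0<\delta<2$. The lower bounds rest on a dimension-free rigidity inequality for maps with nearly orthogonal Jacobians.

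## I. Introduction

Scaling laws at a critical point describe infinite systems, and a finite system usually obeys them only for a limited time. In deep neural networks at the edge of chaos [1,2], depth plays the role of time and width that of system size. Tamai *et al.* [3] developed this picture in the language of absorbing phase transitions. Their order parameter, the cosine distance between two signals, decays as $(\kappa l)^{-1}$ for smooth activations and as $(\kappa l)^{-2}$ for ReLU-like ones (see also [4]). In both classes they found that the width $n$ should satisfy $n\gtrsim\mu L$. They also observed numerically that $\mu$ increases with $\kappa$, and proposed this as a design trade-off.

Is this trade-off a feature of particular weight distributions, or of the scaling laws themselves? The results known to us treat specified ensembles. For independent weights, the role of $L/n$ is well established [5–7]. Caesar [8] recently computed, to order $1/n$, the drift and variance of the logarithmic distance for Gaussian and orthogonal weights. On the other hand, good design can suppress fluctuations. Orthogonal weights do so for tanh networks whose signal variance is small or tends to zero [9–11]. Some piecewise linear activations preserve gradient norms exactly [12,13], and the absolute value improves kernel concentration [14]. These works leave open whether some other layer could realize the smooth law at a much smaller width.

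Below we answer this question for normalized networks with independent, identically distributed, isotropic layers. After fixing the setting (Sect. II), we show that a sufficiently regular layer cannot contract large distances without randomly distorting small ones (Sect. III). It follows that every law with exponent $1\le\delta<2$ costs a width proportional to the depth, if it is to hold for all input pairs (Sect. IV A). At fixed width and with Lipschitz layers, such a law cannot persist even for one pair (Sect. IV B). Explicit networks show that both the order of the bound and the threshold $\delta=2$ are optimal (Sect. IV C). Section V discusses the scope of these results.

## II. Preliminaries

Signals lie on the unit sphere of $\mathbb R^n$, with $n\ge3$. They evolve by $x^{(l)}=F_l(x^{(l-1)})$, where the $F_l$ are independent copies of a jointly measurable random map $F$ of the sphere into itself. The order parameter is
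$$\rho^{(l)}:=\rho(x^{(l)},y^{(l)}),\qquad \rho(x,y):=1-x\cdot y .$$
We call the network *isotropic* if:

- **(I1)** the distribution of $\rho(F(x),F(y))$ depends only on $\rho(x,y)$;
- **(I2)** for each $x$, the map $F$ is almost surely differentiable at $x$.

One example is the perceptron of Ref. [3] with its preactivations normalized to their stationary variance $q^*$:
$$F(x)=\mathcal N\big(\sigma_wn^{-1/2}Wh(\sqrt{nq^*}\,Ox)+\sigma_bb\big),\qquad \mathcal N(z):=z/|z| .$$
Here $O$ is Haar orthogonal, and for Gaussian weights and biases it can be absorbed into the preceding layer. With $O$ present, (I1) holds for any distribution of $W$. Normalized residual blocks with Gaussian weights and any hidden size also satisfy (I1). In general, only the dimension $n$ of the signal between layers is constrained.

For a unit tangent vector $u$ at $x$, define the *stretch*
$$S^{(l)}:=|D(F_l\circ\cdots\circ F_1)(x)u|^2 .$$
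It is the almost sure limit of $\rho^{(l)}/\rho^{(0)}$ as $y\to x$ in the direction $u$. Its distribution is therefore independent of $(x,u)$. By the chain rule, it is distributed as a product of $l$ independent copies of $S^{(1)}$.

For $0<\alpha\le1$ and $0<k\le K$, an *$(\alpha,k,K)$-law* is a map $f:[0,2]\to[0,2]$ with
$$k\rho^{1+\alpha}\le\rho-f(\rho)\le K\rho^{1+\alpha}. \tag{1}$$
Unless they hit zero, its iterates $f^l(\rho)$ are of order $l^{-\delta}$, where $\delta=1/\alpha$. A network *follows $f$ to accuracy $\varepsilon$ up to depth $L$* if
$$\mathbb E\big(\rho^{(l)}-f^l(\rho^{(0)})\big)^2\le\varepsilon^2f^l(\rho^{(0)})^2\quad\text{for all input pairs and all }l\le L. \tag{2}$$
Like the initial-slip ansatz of Ref. [3], this covers both the plateau for close inputs and the power-law tail.

The mean-field theory gives laws of this kind. For tanh, erf or sin with $\sigma_b>0$, the critical correlation map is $c\mapsto\sum_jp_jc^j$, where $p_j\ge0$, $\sum p_j=\sum jp_j=1$ and $\sum j(j-1)p_j=2\kappa\in(0,\infty)$. Thus
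$$\rho-f(\rho)=\sum_{j\ge2}p_j\big[(1-\rho)^j-1+j\rho\big]. \tag{3}$$
Each bracket equals $\rho^2$ times a polynomial that lies in $(0,j(j-1)/2]$ on $[0,2]$. Hence Eq. (1) holds with $\alpha=1$, $K=\kappa$ and some $k>0$. ReLU has $\alpha=1/2$.

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

## III. Rigidity of nearly isometric layers

A critical network has to preserve very small distances while contracting large ones. To quantify the conflict between these two tasks, we work in Gaussian space.

Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^n$. For $0\le t<1$, put $s=\sqrt{1-t^2}$ and $X_t=tX+sZ$. For an independent random map $G:\mathbb R^n\to\mathbb R^n$, define
$$d(t):=1-\frac{\mathbb E|G(X)-G(X_t)|^2}{\mathbb E|X-X_t|^2},\qquad \eta^2:=\frac1n\,\mathbb E\operatorname{dist}^2\big(DG(X),O(n)\big).$$
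Thus $d(0)$ measures the contraction of unrelated inputs, and $d(t)$ with $t$ near 1 that of similar inputs. We call $G$ *Sobolev* if it has a weak Jacobian and $\mathbb E|G(X)|^2+\mathbb E|DG(X)|^2<\infty$.

**Proposition 1.** *There is an absolute constant $C$ such that, in every dimension, every Sobolev $G$ with $\eta\le1$ satisfies $d(t)+3\eta\ge0$ and*
$$d(0)\le\frac{C\sqrt p}{s}\,\big(d(t)+4\eta\big)^{1-\frac1{2p}} \tag{4}$$
*for all $0<t<1$ and all integers $p\ge1$.*

The proof is in Appendix A. If $\eta=0$ and $d(t)=O(s^{a})$ for some $a>1$, Eq. (4) forces $d(0)=0$. The condition $a>1$ cannot be relaxed: the coordinatewise absolute value has $\eta=0$, $d(0)=2/\pi$ and $d(t)\asymp s$.

The closest classical result is the estimate of Friesecke, James and Müller [15]. It concerns the distance to $SO(n)$ and has a dimension-dependent constant. A network sees only the distance to $O(n)$, which permits folds [16], and we need a constant independent of $n$. The term $d(t)$ is what controls the folds.

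The next lemma transfers Eq. (4) to the sphere.

**Lemma 2.** *Let $F$ satisfy (I1) and (I2), with stretch $S$ and $\mathbb ES^2<\infty$. Write $\rho'$ for the output distance of a pair at distance $\rho$. Suppose that, for some $\varepsilon,C_1\ge0$ and $0<\alpha\le1$,*
$$-\varepsilon\rho\le\rho-\mathbb E\rho'\le\varepsilon\rho+C_1\rho^{1+\alpha}\quad\text{for all }\rho .$$
*Then $G(x):=|x|F(x/|x|)$ is Sobolev, and*
$$d(t)\le\varepsilon+10C_1s^{2\alpha},\qquad \eta^2\le\frac n2\operatorname{Var}S+\mathbb E(S-1)^2. \tag{5}$$

*Proof.* Two vectors at cosine distance $\rho$ satisfy $|x-y|^2=(|x|-|y|)^2+2|x||y|\rho$. Consequently
$$2|x||y|\rho\le|x-y|^2,\qquad \rho\le\frac{2|x-y|^2}{(|x|+|y|)^2}\le\frac{2|x-y|^2}{|x+y|^2}. \tag{6}$$
Since $G$ preserves norms, the same identity gives
$$d(t)=\frac{\mathbb E\big[2|X||X_t|(\rho-\rho')\big]}{\mathbb E|X-X_t|^2}, \tag{7}$$
where $\rho$ is now the cosine distance between $X$ and $X_t$.

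In particular, $d(t)\ge-\varepsilon$. In terms of the Hermite components $G_j$ of $G$, this reads $\sum_{j\ge1}(1+t+\dots+t^{j-1})\mathbb E|G_j|^2\le(1+\varepsilon)n$. Letting $t\uparrow1$ shows that $G$ is Sobolev. By (I2) and Fubini's theorem, $G$ is differentiable almost everywhere, and its pointwise and weak Jacobians agree.

The vectors $X\pm X_t$ are independent Gaussians, so Eq. (6) gives
$$\frac{\mathbb E[|X-X_t|^2\rho]}{\mathbb E|X-X_t|^2}\le\frac{2(1-t)(n+2)}{(1+t)(n-2)}\le10s^2 .$$
The first bound in Eq. (5) now follows from Eqs. (6), (7) and Jensen's inequality.

For the second bound, let $g=DF^{T}DF$ on the tangent space, and let $\bar g=\operatorname{tr}g/(n-1)$. Then $DG^TDG=1\oplus g$, so
$$\operatorname{dist}^2(DG,O(n))\le|g-I|^2=|g-\bar gI|^2+(n-1)(\bar g-1)^2 .$$
For a uniform unit tangent vector $u$, the variable $u^Tgu$ is distributed as $S$. Given $g$, it has mean $\bar g$ and variance $2|g-\bar gI|^2/(n^2-1)$. Taking expectations proves the claim. ∎

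## IV. Universal scaling at finite width

### A. Lower bound on the width

**Theorem 1.** *For every $\alpha\in(1/2,1]$ and $b\ge1$ there is $\varepsilon_0=\varepsilon_0(\alpha,b)>0$ with the following property. Suppose that an isotropic network of width $n\ge3$ follows an $(\alpha,k,K)$-law with $K/k\le b$, to accuracy $\varepsilon\in(0,\varepsilon_0]$ and up to a depth $L\ge2/k$. Then*
$$\frac{\mathbb E(S^{(l)})^2}{(\mathbb ES^{(l)})^2}\ge\exp\Big(\frac{\varepsilon_0^2\,kl}{n}\Big)\ \text{ for all }l,\qquad\text{and}\qquad n\ge\frac{\varepsilon_0^2}{2}\,\frac{kL}{\varepsilon^2}. \tag{8}$$

For the mean-field laws (3), this gives $n\ge c\,\kappa L/\varepsilon^2$, where $c$ depends only on $K/k$. Exponential growth of Jacobian moments in $l/n$ is known for ReLU networks with independent weights [5]. Here it follows from the scaling law alone.

*Proof.* We apply Sect. III to a block of $m=\lceil1/k\rceil$ layers. Since $f(1)\ge0$, we have $k\le1$, and so $m\le2/k\le L$. Equation (1) yields
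$$\rho^2/4\le\rho-f^m(\rho)\le2b\rho^{1+\alpha}. \tag{9}$$
To see the lower bound, note that either $f^m(\rho)\le\rho/2$, or each of the $m$ steps subtracts at least $k(\rho/2)^{1+\alpha}\ge k\rho^2/4$.

By Eq. (2), $|\mathbb E\rho^{(m)}-f^m(\rho)|\le\varepsilon\rho$. Also $f^l(\rho)/\rho\to1$ as $\rho\to0$, so Fatou's lemma gives
$$\mathbb E(S^{(l)}-1)^2\le\varepsilon^2\qquad(l\le L). \tag{10}$$
Lemma 2 therefore applies to the block, and $d(t)\le\varepsilon+20bs^{2\alpha}$.

At $t=0$, the two norms and the cosine distance in Eq. (7) are independent. Since $(\mathbb E|X|)^2\ge n/2$ and $\mathbb E\rho^2\ge1$, Eq. (9) gives $d(0)\ge1/8-\varepsilon$.

Because $2\alpha>1$, we can fix $p$ such that $\beta:=1-1/(2p)$ satisfies $2\alpha\beta>1$. We then fix $s$ so small that $C\sqrt p\,(20bs^{2\alpha})^\beta/s\le1/32$. Both choices depend only on $\alpha$ and $b$. If $\eta\le1$ and $\varepsilon\le1/32$, Proposition 1 gives
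$$\frac1{16}\le\frac{C\sqrt p}{s}(\varepsilon+4\eta)^\beta .$$
Hence $\varepsilon+4\eta\ge9\varepsilon_0$ for some $\varepsilon_0(\alpha,b)\in(0,1/32]$. For $\varepsilon\le\varepsilon_0$ we obtain $\eta\ge2\varepsilon_0$, which also holds if $\eta>1$.

Equations (5) and (10) now give $\operatorname{Var}S^{(m)}\ge6\varepsilon_0^2/n$ and $(\mathbb ES^{(m)})^2\le2$. Denote the moment ratio in Eq. (8) by $V_l$. Then
$$V_m\ge1+3\varepsilon_0^2/n\ge e^{2\varepsilon_0^2/n}.$$
The product structure of the stretch gives $V_l=V_m^{l/m}$, which proves the first claim. The second follows because Eq. (10) implies $V_L\le1+\varepsilon^2/(1-\varepsilon)^2\le e^{2\varepsilon^2}$. ∎

### B. Forbidden exponents at fixed width

Theorem 1 uses arbitrarily close inputs and a mean-square error. The same threshold appears for a single pair, such as the orthogonal inputs of Ref. [3], with no moment assumption.

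We say that a pair *decays with exponent $\delta>0$* if the variables $l^\delta\rho^{(l)}$ are tight in $(0,\infty)$. This means that $\inf_{l\ge1}\mathbb P(a^{-1}\le l^\delta\rho^{(l)}\le a)\to1$ as $a\to\infty$.

**Theorem 2.** *Consider an isotropic network of width $n\ge3$ whose layers are almost surely Lipschitz. If some input pair decays with exponent $\delta>0$, then $\delta\ge2$. Conversely, every $\delta\ge2$ occurs in such a network at every sufficiently large width.*

*Proof.* We first show that $S^{(1)}=1$ almost surely. By tightness, there is a compact interval $J\subset(0,\infty)$ such that $\mathbb P(\rho^{(l+M)}/\rho^{(l)}\in J)\ge1/2$ whenever $l\ge M$. Fix $M$ and let $l\to\infty$. Since $\rho^{(l)}\to0$ in probability, the ratio converges in distribution to $S^{(M)}$. Thus $\mathbb P(S^{(M)}\in J)\ge1/2$ for every $M$.

This excludes an atom of $S^{(1)}$ at zero, and it excludes a constant value other than 1. It also excludes a nondegenerate $\log S^{(1)}$, because the probability that a nondegenerate random walk lies in a fixed bounded interval tends to zero. Hence $S^{(1)}=1$.

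It follows that $DF$ is isometric almost everywhere. Being Lipschitz, $F$ does not increase angles. Let $\theta'$ be the output angle of a pair at angle $\theta$, and put $\gamma(\theta)=\theta-\mathbb E\theta'\ge0$. Lengthening a geodesic by some amount increases $\theta'$ by at most that amount, so $\gamma$ is nondecreasing.

Let $\theta_l$ be the angle of the given pair at depth $l$, and choose $a\ge1$ such that
$$\mathbb P\big(\theta_l\le al^{-\delta/2},\ \theta_{2l}\ge l^{-\delta/2}/a\big)\ge1/2\quad\text{for all }l .$$
With $E=\{\theta_l\le al^{-\delta/2}\}$, we find
$$al^{-\delta/2}\ge\mathbb E[(\theta_l-\theta_{2l})1_E]=\sum_{j=l}^{2l-1}\mathbb E[\gamma(\theta_j)1_E]\ge\frac l2\,\gamma(l^{-\delta/2}/a).$$
By monotonicity, $\gamma(\theta)=O(\theta^{1+2/\delta})$. Concavity of the sine gives $1-\rho'/\rho\le2(1-\theta'/\theta)$. Therefore
$$0\le\rho-\mathbb E\rho'\le C_1\rho^{1+\alpha},\qquad\alpha=\min(1,1/\delta).$$

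Applied to one layer, Lemma 2 gives $\eta=0$ and $d(t)=O(s^{2\alpha})$. Suppose that $\delta<2$. Taking $p$ large and then $s\to0$ in Eq. (4), we obtain $d(0)=0$. By Eq. (7), the inequality $\rho'\le\rho$ and continuity, $F$ almost surely preserves all distances. Then $\rho^{(l)}$ is constant, a contradiction.

The converse follows from Theorem 3 below with $\alpha=1/\delta$. ∎

### C. Networks attaining the bounds

**Theorem 3.** *For every $\alpha\in(0,1]$ there are positive constants $a_1,a_2,C$ with the following property. For each $\lambda\in(0,1]$ there is an $(\alpha,a_1\lambda,a_2\lambda)$-law $f$, positive on $(0,2]$, and for each $n\ge C$ there is an isotropic network with Lipschitz layers, such that for all distinct inputs the ratio $R=\rho^{(l)}/f^l(\rho^{(0)})$ satisfies*
$$\mathbb E(R-1)^2\le\mathbb E(R-R^{-1})^2\le\begin{cases}C/n&\text{for all }l,\text{ if }\alpha\le1/2;\\ C\lambda l/n&\text{for }\lambda l\le n,\text{ if }\alpha>1/2.\end{cases} \tag{11}$$

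The construction is given in Appendix B. For $\alpha\le1/2$ the layers fold the sphere along randomly placed creases. They leave infinitesimal distances unchanged, so the finite-width noise weakens at the same rate as the drift and does not accumulate.

For the laws with $\alpha>1/2$, Eq. (11) matches Eq. (8) in its dependence on $k$, $L$ and $\varepsilon$ simultaneously. Table I summarizes the results.

**Table I.** Isotropic networks, for small $\varepsilon$ and $L\ge2/k$. The lower bound holds for every law (1), with a constant depending on $\alpha$ and $K/k$. The upper bounds hold for the laws of Theorem 3.

| Exponent | Width needed for Eq. (2) | Occurs at fixed width with Lipschitz layers |
|---|---|---|
| $1\le\delta<2$ (tanh has $\delta=1$) | order $kL/\varepsilon^2$ | never |
| $\delta\ge2$ (ReLU has $\delta=2$) | $O(1/\varepsilon^2)$ | at all large widths |

## V. Discussion

We have shown that the two universality classes of Ref. [3] differ in how far their width requirement can be improved. In the smooth class, no choice of identically distributed isotropic layers removes the condition $n\gtrsim\kappa L$ for following the law on all input pairs. The ReLU exponent is the smallest one for which a suitable design removes the dependence on depth. The reason is geometric: a map with orthogonal Jacobian can contract only by folding, and folds already produce $\delta\ge2$.

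The scope of these statements is limited in three ways. First, they concern signal propagation at initialization, not training. Second, Theorem 1 bounds the width needed for Eq. (2). It does not bound the parameter $\mu$ that Ref. [3] obtains by fitting the mean order parameter. Likewise, Theorem 2 concerns typical distances, and the mean may behave differently when rare networks dominate it. Third, Theorem 3 supplies one family of laws for each exponent, and its layers are compositions of many small maps rather than standard perceptron layers.

Two extensions remain open. One is to unnormalized networks, where the norm of the signal is an additional state variable. The other is to layers whose distribution changes with depth. Our proof uses the fact that noise forced on the first block recurs in every later block, so a depth-dependent schedule might be much cheaper.

## Appendix A: Derivation of the rigidity inequality

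The classical proof that a smooth local isometry is affine uses an algebraic fact: a tensor symmetric in its first two indices and antisymmetric in its last two vanishes. We apply this fact after smoothing. That smoothing violates a quadratic constraint only by a quadratic error is the commutator idea of Refs. [17,18].

To keep the constants independent of $n$, we use the noncommutative Khintchine inequality [19,20]. For real symmetric matrices $M_i$, independent standard Gaussians $Z_i$ and an integer $p\ge1$, it states that
$$\mathbb E\operatorname{tr}\Big(\sum_iZ_iM_i\Big)^{2p}\le(2p-1)!!\,\operatorname{tr}\Big(\sum_iM_i^2\Big)^p. \tag{A1}$$

*Notation.* For random matrix or tensor fields, put $\|M\|^2=\mathbb E|M(X)|^2/n$, with inner product $\langle\cdot,\cdot\rangle$. Write
$$(\nabla M)_{ijk}=\partial_iM_{kj},\qquad(\operatorname{curl}\Phi)_{ijk}=\Phi_{ijk}-\Phi_{jik}.$$
Let $|\Phi|_{(a)}$ be the operator norm of $\Phi$ viewed as an $n\times n^2$ matrix whose rows are labeled by its $a$-th index. Applying a contraction to one index increases none of these three norms.

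Let $T_tM(x)=\mathbb E_ZM(tx+sZ)$. This operator multiplies the Hermite component of degree $j$ by $t^j$, and
$$\partial_iT_tM(x)=\frac ts\,\mathbb E_Z[Z_iM(tx+sZ)]. \tag{A2}$$

*Reduction to an orthogonal field.* Let $U(x)\in O(n)$ be a measurable nearest point to $A(x)=DG(x)$, so that $\|A-U\|=\eta$. Let $a_j$ and $u_j$ be the squared norms of the Hermite components of $A$ and $U$. Then $\sum u_j=1$ and $\sum|a_j-u_j|\le\eta(2+\eta)\le3\eta$. Moreover,
$$1-d(t)=\sum_{j\ge0}a_j\frac{1+t+\dots+t^j}{j+1}.$$
By convexity, the fraction is at most $(1+t^j)/2$. Put $H=T_tU$ and $\omega=1-\|H\|^2=\sum u_j(1-t^{2j})$. Since $1-t^{2j}\le2(1-t^j)$, we obtain
$$0\le\omega\le4(d(t)+3\eta),\qquad d(0)\le1-u_0+3\eta. \tag{A3}$$
It remains to bound $1-u_0$.

*A bounded test tensor.* Apply Bessel's inequality in Eq. (A2) to $Uv$ and $U^Tv$, for unit vectors $v$. This gives $|\nabla T_tU|_{(2)},|\nabla T_tU|_{(3)}\le t/s$ pointwise. Since $T_tA=t^{-1}DT_tG$ is a Jacobian, $\operatorname{curl}\nabla T_tA=0$. Bessel's inequality for $U-A$ then gives
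$$\|\operatorname{curl}\nabla T_tU\|\le2\eta t/s. \tag{A4}$$
Define $\Phi^0=\int_0^1\nabla T_{t'}U\,dt'/t'$. Integrating these bounds yields $|\Phi^0|_{(2)},|\Phi^0|_{(3)}\le\pi/2$ and $\|\operatorname{curl}\Phi^0\|\le\pi\eta$. The Hermite expansion gives
$$\langle\nabla H,\Phi^0\rangle=\sum_{j\ge1}t^ju_j\ge1-u_0-\omega. \tag{A5}$$

We also need control of the first index. At each point, view $\Phi^0$ as a matrix with rows labeled by that index. Let $Q$ project onto the left singular vectors with singular value above $\pi$, and put $\Phi=(I-Q)\Phi^0$. All three operator norms of $\Phi$ are at most $\pi$. Because $\Phi^0_{ijk}=\Phi^0_{jik}+(\operatorname{curl}\Phi^0)_{ijk}$,
$$|Q\Phi^0|\le\frac\pi2\sqrt{\operatorname{rank}Q}+|\operatorname{curl}\Phi^0|\le\frac12|Q\Phi^0|+|\operatorname{curl}\Phi^0| .$$
Hence $\|\Phi-\Phi^0\|\le2\pi\eta$.

Let $\Delta=U(tx+sZ)-H(x)$, so that $\mathbb E|\Delta|^2=n\omega$. Equation (A2) and Bessel's inequality give $\|\nabla H\|\le\sqrt\omega/s$. Define
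$$\Gamma_{ijk}=\sum_aH_{ak}\,\partial_iH_{aj},\qquad\Psi_{ijk}=\sum_aH_{ak}\Phi_{ija}.$$
The matrix $H$ is a contraction, so the three operator norms of $\Psi$ are at most $\pi$, and $\|\Psi\|\le\pi$.

Since $H$ is square, $\|I-HH^T\|^2\le\mathbb E\operatorname{tr}(I-HH^T)/n=\omega$. Also
$$\langle\nabla H,\Phi\rangle-\langle\Gamma,\Psi\rangle=\langle\nabla H,(I-HH^T)\Phi\rangle,$$
where the matrix acts on the third index. The right-hand side is therefore at most $\pi\omega/s$. Together with Eq. (A5), this gives
$$1-u_0\le\langle\Gamma,\Psi\rangle+\omega+\frac{\pi\omega+2\pi\eta}{s}. \tag{A6}$$

*The two approximate symmetries.* Put $B_{ijk}=\Gamma_{ijk}+\Gamma_{ikj}$ and $E=\operatorname{curl}\Gamma$. Direct substitution verifies that
$$2\Gamma_{ijk}=B_{ijk}+B_{jik}-B_{kij}+E_{ijk}-E_{jki}+E_{kij}. \tag{A7}$$
By Eq. (A4), $\|E\|\le2\eta/s$. When paired with $\Psi$, each of the last three terms thus contributes at most $2\pi\eta/s$.

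Orthogonality of $H+\Delta$ gives $H^T\Delta+\Delta^TH+\Delta^T\Delta=I-H^TH$, whose right-hand side does not depend on $Z$. Multiplying by $Z_i$ and averaging, we find
$$B_{ijk}=-\frac ts\,\mathbb E_Z\big[Z_i(\Delta^T\Delta)_{jk}\big].$$
Let $\Psi'$ be any index permutation of $\Psi$, and let $M_i$ be the symmetric part of the matrix $(\Psi'_{ijk})_{jk}$. The bounds on $|\Psi'|_{(2)}$ and $|\Psi'|_{(3)}$ imply $\sum_iM_i^2\le\pi^2I$.

Put $Y=\sum_iZ_iM_i$ and $\beta=1-1/(2p)$. Hölder's inequality for traces, the bound $0\le\Delta^T\Delta\le4I$ and Eq. (A1) give
$$|\langle B,\Psi'\rangle|\le\frac1s\Big(\frac{\mathbb E\operatorname{tr}(\Delta^T\Delta)^{1/\beta}}n\Big)^{\beta}\Big(\frac{\mathbb E\operatorname{tr}Y^{2p}}n\Big)^{\frac1{2p}}\le\frac{4\pi\sqrt{2p}}{s}\,\omega^\beta .$$
Equations (A6) and (A7) now show that $1-u_0\le C\sqrt p\,(\omega^\beta+\eta)/s$. Finally, Eq. (A3) and $\eta\le\eta^\beta\le(d(t)+4\eta)^\beta$ yield Eq. (4). ∎

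## Appendix B: Construction of the optimal networks

Here we prove Theorem 3. All constants depend only on $\alpha$, and $n$ is sufficiently large.

*The layers.* Below we choose a random map $\phi:\mathbb R^r\to\mathbb R^r$, with $r=2$ or $3$. It is positively homogeneous, norm preserving and $\sqrt3$-Lipschitz. For $\alpha\le1/2$ it is 1-Lipschitz.

An *elementary step* applies a Haar orthogonal matrix and then a fresh copy of $\phi$ to the first $r$ coordinates. A layer is a composition of a Poisson number of independent elementary steps, with mean $\lambda n$. Such layers are Lipschitz and isotropic. The order parameter is a jump process $\rho_\tau$ of rate $n$, observed at the times $\tau=\lambda l$.

For an $r\times2$ matrix $M$ with columns $\xi,\zeta$, put
$$z_\pm=\sqrt{1-\rho/2}\,\xi\pm\sqrt{\rho/2}\,\zeta,\qquad w(M)=\frac{|z_+-z_-|^2-|\phi(z_+)-\phi(z_-)|^2}{2\rho}.$$
The function $w$ is homogeneous of degree two, and $-2|\zeta|^2\le w\le|\zeta|^2$. If $\alpha\le1/2$, then $w\ge0$.

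An elementary step replaces $\rho$ by $\rho(1-Y)$, where $Y=w(M)/n$ and $M/\sqrt n$ is an $r\times2$ block of a Haar matrix. Let $\psi(\rho)$ be the mean of $w$ when $M$ is standard Gaussian instead. Equivalently,
$$\rho\psi(\rho)=\mathbb E[\phi(z_+)\cdot\phi(z_-)-z_+\cdot z_-].$$
We now choose $\phi$ so that
$$\psi(\rho)\asymp\rho^\alpha,\qquad|\rho\psi'(\rho)|\le C\psi(\rho)\qquad(0<\rho\le2). \tag{B1}$$

*Choice of $\phi$ for $\alpha=1$.* Take $r=3$ and
$$\phi(z)=|z|\big(\cos(\sqrt3z_1/|z|),\ \sin(\sqrt3z_1/|z|),\ 0\big).$$
Under the Gaussian measure, $\mathbb E|\phi|^2=\mathbb E|D\phi|^2=3$. The second derivatives are $O(1/|z|)$ and hence square integrable. Since $\phi$ is nonlinear, its normalized Hermite weights satisfy the assumptions of Eq. (3). Thus $\psi\asymp\rho$.

*Choice of $\phi$ for $\alpha<1$.* Take $r=2$ and, in complex notation, $\phi(\varrho e^{ix})=\varrho e^{i\chi(mx)/m}$. The profile is
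$$\chi(x)=\operatorname{dist}(x,2\pi\mathbb Z)\ \text{ if }\alpha\le1/2,\qquad\chi(x)=\sqrt2\sin x\ \text{ if }\alpha>1/2 .$$
Set $m=2$ if $\alpha=1/2$. Otherwise, let $\mathbb P(m=2^j)\propto2^{-2\alpha j}$ for $j\ge1$.

For $\vartheta\in(0,\pi]$ and uniform $x$, define
$$D=\frac{\chi(m(x+\vartheta))-\chi(mx)}m,\qquad g_m(\vartheta)=\mathbb E_x\cos D-\cos\vartheta .$$

For the first profile, $|D|\le\vartheta$, with equality unless the arc $[x,x+\vartheta]$ meets $\pi\mathbb Z/m$. If the midpoint of the arc is within $\vartheta/4$ of that set, reflection symmetry gives $|D|\le\vartheta/2$. Both events have probability of order $\min(1,m\vartheta)$. Therefore $g_m\asymp\vartheta^2\min(1,m\vartheta)$.

For the second profile and $m=2^j$,
$$g_m(\vartheta)=2\sin^2\frac\vartheta2\Big(1-\prod_{i=0}^{j-1}\cos^2\frac{2^i\vartheta}2\Big)+\mathbb E_x\Big(\cos D-1+\frac{D^2}2\Big).$$
The last term lies in $[0,C\vartheta^4]$. The first bracket is at most $\min(1,\sum_i\sin^2(2^i\vartheta/2))$. It is at least $\sin^2(2^i\vartheta/2)$ for the largest $i<j$ with $2^i\vartheta\le\pi$. Therefore $g_m\asymp\vartheta^2\min(1,m^2\vartheta^2)$.

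In all cases $\mathbb E_mg_m(\vartheta)\asymp\vartheta^{2+2\alpha}$. By rotation invariance,
$$\rho\psi(\rho)\asymp\mathbb E\big[|z_+||z_-|\vartheta^{2+2\alpha}\big],$$
where $\vartheta$ is now the angle between $z_+$ and $z_-$. Restricting $M$ to a small neighborhood of the identity bounds this below by $c\rho^{1+\alpha}$. For $\rho\le1$, Eq. (6) gives $|z_+||z_-|\vartheta^2\le C\rho|\zeta|^2$ and $\vartheta^2\le C\rho|\zeta|^2/|\xi|^2$. Since $\mathbb E|\xi|^{-2\alpha}<\infty$, the matching upper bound follows. For $\rho>1$ it is immediate.

*Regularity of $\psi$.* For every $\alpha$, the Hermite expansion gives $\rho\psi=r[\sum_jp_j(1-\rho)^j-(1-\rho)]$, with $p_j\ge0$, $\sum p_j=1$ and $\sum jp_j<\infty$. This function has a bounded continuous derivative on $[0,2]$. On $[0,1]$ it is convex and nonnegative, and it vanishes at zero. Hence $0\le(\rho\psi)'\le2\psi(2\rho)$ for $\rho\le1/2$, which completes the proof of Eq. (B1).

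*The law.* Let $\bar\rho_\tau$ solve $d\bar\rho/d\tau=-\bar\rho\,\psi(\bar\rho)$ with $\bar\rho_0=\rho_0$, and let $f$ be the time-$\lambda$ map of this flow. Since $\bar\rho_\tau\asymp\rho_0$ for $\tau\le1$, Eq. (1) holds with $k=a_1\lambda$ and $K=a_2\lambda$.

*One step at finite width.* The Haar block $M$ has density [21]
$$P_n(M)\propto\det(I_2-M^TM/n)^{(n-r-3)/2}\quad\text{on }\{M^TM<nI_2\}.$$
The determinant is at most $e^{-|M|^2/n}$. For $|M|^4\le n$, the logarithm of the displayed power is $-|M|^2/2+O((1+|M|^4)/n)$. Treating $|M|^4\le n$ and $|M|^4>n$ separately and then normalizing, we obtain
$$|P_n-P_\infty|\le\frac Cne^{-|M|^2/4},\qquad P_n\det(I_2-M^TM/n)^{-q}\le Ce^{-|M|^2/3}.$$
Here $P_\infty$ is the standard Gaussian density, $q>0$ is fixed, and $n$ is large depending on $q$.

Put $\sigma(\rho)=\psi(\rho)$ if $\alpha\le1/2$, and $\sigma(\rho)=1$ otherwise. Then $\int\mathbb E_\phi|w|\,e^{-|M|^2/4}dM\le C\sigma$. In the first case this follows from $w\ge0$ and homogeneity, and in the second from $|w|\le2|\zeta|^2$. Since $\det(I_2-M^TM/n)\le1-|\zeta|^2/n\le1-Y\le3$, we conclude that
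$$|n\mathbb EY-\psi|\le C\sigma/n,\qquad n\mathbb E\big[Y^2(1-Y)^{-q}\big]\le C\sigma/n. \tag{B2}$$

*Accumulation of errors.* Introduce the coordinate
$$u(\rho)=1+\int_\rho^2\frac{d\rho'}{\rho'\psi(\rho')}\asymp\frac1{\psi(\rho)} .$$
Along the flow, $\bar u:=u(\bar\rho_\tau)=u(\rho_0)+\tau$. By Eq. (B1), $-\log u$ as a function of $\log\rho$ has first derivative $1/(u\psi)\asymp1$ and bounded second derivative.

Put $v=u(\rho)/\bar u$ and $R=\rho/\bar\rho_\tau$. We can fix $p\ge1$ such that $2|\log R|\le p|\log v|$ always holds. Then
$$\mathcal H:=v^p+v^{-p}-2\ge(R-R^{-1})^2\ge(R-1)^2 .$$
The first two derivatives of $\mathcal H$ in $\log\rho$ are $O(\mathcal H+2)$. By Taylor's formula, for a suitable fixed $q$ a jump changes $\mathcal H$ by
$$\frac{p(v^p-v^{-p})}{u\psi}\,Y+O\big((\mathcal H+2)Y^2(1-Y)^{-q}\big).$$
In particular, each jump multiplies $\mathcal H+2$ by a factor of bounded mean, so Dynkin's formula applies. Writing $\mathcal L$ for the generator and using Eq. (B2), we obtain
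$$(\partial_\tau+\mathcal L)\mathcal H\le-\frac{p(v^p-v^{-p})(v-1)}u+\frac{C\sigma}n(\mathcal H+2)\le-\frac{\mathcal H}{\min(u,\bar u)}+\frac{C\sigma}n(\mathcal H+2). \tag{B3}$$
For the second inequality, put $x=|\log v|$. Then $|v^p-v^{-p}|=\mathcal H\coth(px/2)$ and $|v-1|=\max(1,v)(1-e^{-x})$, while $\tanh(px/2)\le1-e^{-px}\le p(1-e^{-x})$.

If $\alpha>1/2$, we discard the negative term in Eq. (B3). Since $\mathcal H=0$ initially, Gronwall's inequality gives $\mathbb E\mathcal H\le2(e^{C\tau/n}-1)$. This is $O(\tau/n)$ for $\tau\le n$.

If $\alpha\le1/2$, then $\sigma\le C/u$. For large $n$, the right-hand side of Eq. (B3) is therefore at most $(C'/n-\mathcal H/2)/\min(u,\bar u)$. Where the numerator is negative, we may replace the denominator by $\bar u$. Where it is nonnegative, $\mathcal H\le1/2$, and so $u\ge\bar u/2$. Consequently
$$\frac{d}{d\tau}\mathbb E\mathcal H\le\frac1{\bar u}\Big(\frac{2C'}n-\frac12\mathbb E\mathcal H\Big),$$
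and $\mathbb E\mathcal H\le4C'/n$ at all times. This proves Eq. (11). ∎

## References

[1] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, Exponential expressivity in deep neural networks through transient chaos, NeurIPS (2016).

[2] S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein, Deep information propagation, ICLR (2017).

[3] K. Tamai, T. Okubo, T. V. T. Duy, N. Natori, and S. Todo, Universal scaling laws of absorbing phase transitions in artificial deep neural networks, arXiv:2307.02284.

[4] S. Hayou, A. Doucet, and J. Rousseau, On the impact of the activation function on deep neural networks training, ICML (2019).

[5] B. Hanin and M. Nica, Products of many large random matrices and gradients in deep neural networks, arXiv:1812.05994.

[6] D. A. Roberts, S. Yaida, and B. Hanin, *The Principles of Deep Learning Theory* (Cambridge University Press, 2022).

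[7] M. B. Li, M. Nica, and D. M. Roy, The neural covariance SDE, NeurIPS (2022).

[8] A. Caesar, Finite-width shift of the edge of chaos in deep neural networks, arXiv:2611.06582.

[9] J. Pennington, S. S. Schoenholz, and S. Ganguli, Resurrecting the sigmoid in deep learning through dynamical isometry, arXiv:1711.04735.

[10] H. Day, Y. Kahn, and D. A. Roberts, Feature learning and generalization in deep networks with orthogonal weights, arXiv:2310.07765.

[11] M. Guillen and J. E. Gerken, Criticality and saturation in orthogonal neural networks, arXiv:2605.06563; see also A. Combette, N. Pustelnik, and A. Venaille, Correlation flow in deep neural networks, arXiv:2608.08350.

[12] A. Chernodub and D. Nowicki, Norm-preserving orthogonal permutation linear unit activation functions (OPLU), preprint (2016).

[13] C. Anil, J. Lucas, and R. Grosse, Sorting out Lipschitz function approximation, ICML (2019).

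[14] D. Terjék and D. González-Sánchez, MLPs at the EOC: Concentration of the NTK, arXiv:2501.14724.

[15] G. Friesecke, R. D. James, and S. Müller, Commun. Pure Appl. Math. **55**, 1461 (2002).

[16] B. Dacorogna, P. Marcellini, and E. Paolini, Lipschitz-continuous local isometric immersions: rigid maps and origami, J. Math. Pures Appl. **90**, 66 (2008).

[17] P. Constantin, W. E, and E. S. Titi, Commun. Math. Phys. **165**, 207 (1994).

[18] S. Conti, C. De Lellis, and L. Székelyhidi Jr., $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings, Abel Symposia **7**, 83 (2012).

[19] F. Lust-Piquard and G. Pisier, Ark. Mat. **29**, 241 (1991).

[20] A. Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. **319**, 1 (2001).

[21] M. L. Eaton, *Group Invariance Applications in Statistics* (Institute of Mathematical Statistics, 1989), Chap. 7.
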